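\documentclass[letterpaper,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,mathrsfs,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfW}{\mathbf{W}}
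\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Norm}[2]{\lVert #1 \rVert_{#2}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Lower Bounds for Deep LRNRs of Hyperbolic Waves]{Lower Bounds on the
Coefficient Count of Deep ReLU Low Rank Neural Representations of Hyperbolic
Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove lower bounds at every depth on the coefficient count of low rank
neural representations (LRNRs), and give constructions of matching order. The
results concern ReLU networks whose weights are expanded in rank-1 matrices.
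The size of the weights and the time dependence of the coefficients are
unrestricted. For every constant-coefficient symmetric hyperbolic system with
noncommuting matrices, such as 2d acoustics, and every $0<\alpha<2$, we
construct a solution whose snapshots can each be approximated in $L^2$ at rate
$\alpha$ with a fixed number of coefficients. The coefficient count of its
solution manifold lies between $\beta/(\alpha-\beta)$ and
$3\beta/(\alpha-\beta)+O(1)$ at each rate $\beta<\alpha$, and is infinite at
rate $\alpha$. For Burgers' equation and every $\alpha>1$, we construct $BV$
data with bounded count at the $L^1$ rate $\alpha$ whose entropy solution at
time one has count $\delta\beta/(\alpha-\beta)+O(1)$ at rate $\beta<\alpha$,
for a constant $\delta>0$. The lower bounds come from an exact local
compression of LRNRs by hyperplane cuttings. For the linear waves, the
obstruction disappears if sparse weight matrices or the sine activation are
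admitted.
\end{abstract}

\maketitle

\section{Introduction}

A traveling front is easy to describe, yet no linear space of small dimension
approximates all of its translates well. This slow decay of the Kolmogorov width
\cite{OhlbergerRave,GreifUrban} has led model reduction for hyperbolic
problems toward nonlinear representations. The low rank neural representation
(LRNR) \cite{ChoMeta,RimWelper,CLPRW} is one of them. It is a wide neural
network whose weights and biases are linear combinations of a few fixed
matrices and vectors. The width provides the accuracy, and the coefficients of
the combinations carry the dynamics.

This paper asks how many coefficients are necessary. We develop a method for
lower bounds that applies at any depth, and we show that it gives the correct
order for certain linear waves and the correct leading term for certain
solutions with shocks.

\vskip8pt
\textbf{The LRNR coefficient count.}
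Cho, Lee, Park, Rim and Welper \cite{CLPRW} define the coefficient count
$\CC(\cM;\alpha)$ of a solution manifold $\cM=\{u(\cdot,t)\mid t\in[0,T]\}$.
It is the least number of coefficients with which LRNRs of width $M$
approximate all of $\cM$ with error $O(M^{-\alpha})$. They show that $d+3$
coefficients give the rate $\frac12+\frac1{2d}$ for the $d$-dimensional wave
equation with Barron data. They also deduce from \cite{RimWelper} that twelve
give the rate $\frac12$ for 1d scalar conservation laws with convex flux.
Further upper bounds appear in \cite{Dhar}. Lower bounds and optimal
constructions are left open in \cite{CLPRW}, where networks with more than two
layers are singled out as the main difficulty.

The guiding example behind the count is the d'Alembert formula. It suggests
that once the profiles of a wave have been represented, their motion costs only
a bounded number of additional coefficients. We show that this principle fails
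for some diffracting waves and for some entropy solutions, and we determine by
how much.

\vskip8pt
\textbf{Lower bounds and matching constructions.}
We work with the ReLU activation and with weights expanded in rank-1 matrices.
This is the setting of the wave construction in \cite{CLPRW}, and the rank-1
form is the one implemented there and in \cite{Dhar,Choi}.

Our first result, Thm.~\ref{thm:wave}, concerns the wave equation in dimension
$d\ge2$ and all constant-coefficient symmetric hyperbolic systems whose
matrices do not commute. For each $0<\alpha<2$ it provides a bounded continuous
solution all of whose snapshots can be approximated in $L^2$ at rate $\alpha$,
uniformly in time, with a fixed number of coefficients. Nevertheless,
\begin{equation}\label{eq:intro_wave}
 \frac{\beta}{\alpha-\beta}\le\CC(\cM;\beta)\le
 \frac{3\beta}{\alpha-\beta}+O(1)\quad\text{for }0<\beta<\alpha,
 \qquad \CC(\cM;\alpha)=\infty .
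\end{equation}
The cost therefore comes from representing the snapshots together. For
commuting matrices the d'Alembert principle does hold
(Prop.~\ref{prop:commuting}).

Our second result, Thm.~\ref{thm:burgers}, concerns Burgers' equation with
errors in $L^1$. For $\alpha>1$ and small $\delta>0$, it provides $BV$ data
whose count at rate $\alpha$ is bounded by an absolute constant, and for which
\begin{equation}\label{eq:intro_burgers}
 \CC(\{u(\cdot,1)\};\beta)=\frac{\delta\beta}{\alpha-\beta}+O(1)
 \quad\text{for }0<\beta<\alpha .
\end{equation}
Here the minimum over all depths and ranks is determined up to an absolute
additive constant.

Both theorems are statements about particular solutions, built by adding random
waves on widely separated scales. They do not decide whether the numbers $d+3$
and twelve are optimal for the data and rates considered in \cite{CLPRW}.

The formal definition in \cite{CLPRW} admits sparse matrices as well as rank-1
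matrices, and the bound of twelve is stated in that larger class. Our results
separate the two versions: the solution in \eqref{eq:intro_wave} has a bounded
count at rate $\alpha$ once sparse matrices are allowed. The same is true if the
ReLU is replaced by the sine.

\vskip8pt
\textbf{Compression as an obstruction.}
A LRNR with $n$ coefficients and width $M$ has $O(nM)$ parameters. For a wave
with $N$ independent amplitudes, counting parameters can only show that $M$ is
at least about $N$. We need $M\ge N^{1+1/n-o(1)}$.

The gain comes from the property that makes LRNRs fast to evaluate, namely that
they can be compressed \cite{FastLRNR}. The neurons of one layer define
hyperplanes in a space of dimension at most $n$. Using the cutting lemma of
discrete geometry, we split space-time into $O(\rho^n)$ pieces, on each of which
the network agrees exactly with one that has $M/\rho$ nonlinear neurons per
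layer. Each piece thus holds about $M/\rho$ parameters' worth of information.
We then exhibit waves for which every sufficiently large set of sample points,
whatever its shape, holds about $N$ bits. Comparing the two amounts gives the
lower bound.

\vskip8pt
\textbf{Other related works.}
The comparison just described is modeled on the cell sampling method for data
structures \cite{Siegel,PTW,Larsen}, with the coefficient count in the role of
the number of memory probes. That method does not apply directly, because every
evaluation of a LRNR reads all of its parameters. Cuttings
\cite{ChazelleFriedman,Matousek} supply the missing step.

Standard lower bounds for deep networks count sign patterns
\cite{Warren,BMM,Yarotsky,Achour} or oscillations \cite{Telgarsky}. Such
arguments apply equally to sparse networks, so by themselves they cannot give
\eqref{eq:intro_wave}. We count sign patterns only after compressing. Lower
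bounds for general stable reduced models of high-dimensional parametric
transport are proved in \cite{RimWelperPerf}; in our setting time is the only
parameter. The closest compression result that we know is in \cite{Choi}. It
shows that hidden states with analytic activations are approximately
low-dimensional on small spatial cells, with bounds that depend on the size of
the pre-activations. Ours is exact and does not depend on the weights.

The waves in \eqref{eq:intro_wave} are Talbot patterns, whose relation to Gauss
sums is classical \cite{BerryKlein}, as is the low correlation of quadratic
phase sequences \cite{Alltop}. Commutativity is also the condition in Brenner's
theorem on $L^p$ well-posedness \cite{Brenner}. Our upper bounds use features at
geometrically spaced frequencies, in the spirit of positional encodings
\cite{NeRF}.

\section{Low Rank Neural Representation}

In this section we fix the definitions, following \cite{CLPRW}, and record how
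coefficients are counted in our constructions. Throughout,
$\sigma(y)=\max\{y,0\}$, $e(y)=\exp(2\pi\mathrm{i}y)$, and $\{y\}$ is the
fractional part of a real number $y$.

\subsection{The LRNR architecture}

\begin{defi}[LRNR]\label{def:lrnr}
A LRNR of depth $L$ and rank $\br=(r_1^1,r_2^1;\dots;r_1^L,r_2^L)$ is a family
of networks $h(\cdot\,;\bs):\RR^d\to\RR^m$ given by $\bz^0=\bx$ and
\[
 \bz^\ell=\sigma(\bfW^\ell\bz^{\ell-1}+\bb^\ell)\quad(1\le\ell<L),
 \qquad h(\bx;\bs)=\bfW^L\bz^{L-1}+\bb^L,
\]
where
\begin{equation}\label{eq:factored}
 \bfW^\ell=\bfU^\ell\diag(\bs_1^\ell)\bfV^{\ell\top},
 \qquad \bb^\ell=\bfB^\ell\bs_2^\ell .
\end{equation}
The matrices $\bfU^\ell,\bfV^\ell,\bfB^\ell$ are fixed. The vectors
$\bs_1^\ell\in\RR^{r_1^\ell}$ and $\bs_2^\ell\in\RR^{r_2^\ell}$ make up the
coefficient vector $\bs\in\RR^n$, where $n=\Norm{\br}{1}$. The width is the
largest size of a hidden layer, and $\cH_{\br,M}$ is the set of LRNRs of rank
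$\br$ and width at most $M$.
\end{defi}

By \eqref{eq:factored}, $\bfW^\ell$ is a combination of $r_1^\ell$ fixed rank-1
matrices. In the \emph{sparse version} of the definition, any of these may be
replaced by a matrix with $O(M)$ nonzero entries. We use that version only
where we say so.

\begin{defi}[Coefficient count]\label{def:count}
For a bounded set $\cM$ in a normed function space, let
\[
 |\cM|_{\cA^\alpha(\cH_\br)}=\sup_{M\ge1}M^\alpha
 \inf_{h\in\cH_{\br,M}}\ \sup_{u\in\cM}\ \inf_{\bs}\Norm{u-h(\cdot\,;\bs)}{} .
\]
Then $\CC(\cM;\alpha)$ is the least $\Norm{\br}{1}$, over all depths, for which
this is finite, and $\CC(\cM;\alpha)=\infty$ if there is no such $\br$.
\end{defi}

The count is nondecreasing in $\alpha$ and in $\cM$. To bound it from above, it
suffices to find LRNRs of a fixed rank with width $O(M)$ and error
$O(M^{-\alpha})$ for all large $M$.

\subsection{Ridge layers}\label{sec:ridge}

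A \emph{ridge layer} of size $M$ is a map
$\by\mapsto\sum_{i\le M}\bv_i\sigma(\bw_i\cdot\by+b_i)$. A continuous piecewise
linear function with $M$ breakpoints, applied to an affine function of $\by$, is
a ridge layer of size $M+O(1)$. A number can be passed on unchanged as
$\sigma(y)-\sigma(-y)$. Ridge layers can be added or run in parallel, and their
sizes then add.

A composition of ridge layers $\RR^{p_1}\to\dots\to\RR^{p_L}$ is a network whose
$\ell$-th weight matrix factors through $\RR^{p_\ell}$. It is therefore a LRNR
with at most $\sum_\ell(p_\ell+1)$ coefficients. A layer may also take $k$
prescribed functions of time as inputs. These enter through its bias and cost
$k$ more coefficients. So each layer costs one coefficient, plus one for each
number that enters it.

\begin{lem}[Fractional parts]\label{lem:frac}
Let $R\ge2$ and $p\ge1$ be integers, $I$ an interval of length at most $R^p-1$,
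and $0<\tau<1$. There is a composition of $p$ continuous piecewise linear
functions, each with $O(R)$ breakpoints, that maps $\RR$ into $[0,1]$ and equals
$\{y\}$ whenever $y\in I$ and $\{y\}\le1-\tau$.
\end{lem}

\begin{proof}
Shift $I$ by an integer into $[0,R^p)$, and reduce successively modulo
$R^{p-1},\dots,R,1$. Each reduction preserves $\{y\}$ and has at most $R$ jumps
on the relevant range, all at integers. Replace the jump at $c$ by a linear
piece on $[c-\tau,c]$, and extend by constants outside the range.
\end{proof}

\section{Exact local compression of LRNRs}

This section contains the general tool. It does not involve any differential
equation.

\subsection{Compression of one layer}

We use the following form of the cutting lemma \cite{ChazelleFriedman}; see
\cite[Thm.~6.5.3]{Matousek}.

\begin{thm}[Cutting lemma]\label{thm:cutting}
Given $M$ hyperplanes in $\RR^r$ and $1<\rho\le M$, one can cover $\RR^r$ by at
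most $C_r\rho^r$ closed convex polyhedra with disjoint nonempty interiors, each
having at most $C_r$ facets, so that each interior meets at most $M/\rho$ of the
hyperplanes.
\end{thm}

\begin{lem}\label{lem:layer}
Let $\Phi(\bzeta)=\sum_{i\le M}\bv_i\sigma(\bc_i\cdot\bzeta)$ for
$\bzeta\in\RR^r$, and let $1<\rho\le M$. There is a partition of $\RR^r$ into at
most $C_r\rho^r$ cells, each defined by at most $C_r$ strict or weak affine
inequalities, such that on each cell $\Phi$ agrees with a map
\begin{equation}\label{eq:compressed}
 \widehat\Phi(\bzeta)=\bfP\bzeta+\sum_{i\le M/\rho}
 \widehat\bv_i\,\sigma(\widehat\bc_i\cdot\bzeta).
\end{equation}
\end{lem}

\begin{proof}
Discard the terms with $\bc_i=0$. Since
$\sigma(\lambda y)=|\lambda|\sigma(y)+\min\{\lambda,0\}y$, terms with the same
hyperplane $\bc_i^\perp$ can be merged at the price of a linear term. Add
arbitrary hyperplanes until there are $M$ distinct ones, and apply
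Thm.~\ref{thm:cutting}. If $\bc_i^\perp$ misses the interior of a polyhedron,
then $\sigma(\bc_i\cdot\bzeta)$ is linear on that polyhedron. This gives
\eqref{eq:compressed}.

To obtain a partition, fix a vector $\bw$ parallel to no facet. Assign $\bzeta$
to the polyhedron whose interior contains $\bzeta+\tau\bw$ for all small
$\tau>0$. This makes each facet inequality either strict or weak.
\end{proof}

\subsection{Counting the compressed networks}

We sample a LRNR on a shifted copy of a finite set $X$, at $J$ values of the
coefficients, and round the output. The next theorem says that the resulting
table splits into a few pieces, each taken from a short list that does not
depend on the network.

\begin{thm}[Compression]\label{thm:compress}
Let $X\subset\RR^d$ be finite, $Z=X\times\{1,\dots,J\}$, and $n,M,S\ge1$. Let
$Q:\RR\to\RR$ be a step function with at most $\Gamma\ge1$ breakpoints. There is
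a family $\cT$ of pairs $(E,g)$, with $E\subset Z$ and $g:E\to Q(\RR)$, such
that
\begin{equation}\label{eq:entropy}
 \log|\cT|\le C_{n,d}\,\bigl(MS^{-1/n}+J\bigr)\log(2M\Gamma|Z|)
\end{equation}
and the following holds. Let $h$ be any scalar-valued LRNR with at most $n$
coefficients and width at most $M$. Let $\bxi\in\RR^d$ and $\bs_1,\dots,\bs_J$
be arbitrary, and put
\[
 G(\bx,i)=Q\bigl(h(\bx+\bxi;\bs_i)\bigr).
\]
Then $Z$ has a partition into at most $S$ sets $E$, each with $(E,G|_E)\in\cT$.
\end{thm}

\begin{proof}
If some $r_1^\ell$ vanishes, then every $h(\cdot\,;\bs)$ is constant, and we
replace $h$ by the LRNR of rank $(0,1)$ that produces all constants. So we may
assume that $L\le n$ and $r^\ell:=r_1^\ell+r_2^\ell\ge1$ for every $\ell$. Put
\[
 \bzeta^\ell=\bigl(\diag(\bs_1^\ell)\bfV^{\ell\top}\bz^{\ell-1},\,
 \bs_2^\ell\bigr)\in\RR^{r^\ell},\qquad
 \bfC^\ell=[\,\bfU^\ell\ \ \bfB^\ell\,],\qquad
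 \Phi^\ell(\bzeta)=\bfV^{(\ell+1)\top}\sigma(\bfC^\ell\bzeta).
\]
In these variables the network is the recursion
\begin{equation}\label{eq:recursion}
 \bzeta^{\ell+1}=\bigl(\diag(\bs_1^{\ell+1})\Phi^\ell(\bzeta^\ell),\,
 \bs_2^{\ell+1}\bigr),\qquad h=\bfC^L\bzeta^L .
\end{equation}

\emph{The partition.}
Apply Lemma~\ref{lem:layer} to each $\Phi^\ell$ with the same $\rho$. For each
choice of cells $\Delta^1,\dots,\Delta^{L-1}$, let $E$ be the set of points of
$Z$ at which $\bzeta^\ell\in\Delta^\ell$ for all $\ell<L$. These sets partition
$Z$. Since $\sum_\ell r^\ell\le n$, there are at most $C_n\rho^n$ of them. We
take $\rho=\min\{M,(S/C_n)^{1/n}\}$. If this number is at most one, we use a
single cell in each layer and do not compress. In either case there are at most
$S$ sets, and each compressed map $\widehat\Phi^\ell$ has at most
\[
 \mu\le C_n'\bigl(MS^{-1/n}+1\bigr)
\]
nonlinear terms, where also $\mu\le M$.

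\emph{A short description of each piece.}
Fix the cells, and run \eqref{eq:recursion} with $\widehat\Phi^\ell$ in place of
$\Phi^\ell$ to get states $\widehat\bzeta^\ell$. We have
$\widehat\bzeta^1=\bzeta^1$. Moreover,
$\widehat\bzeta^\ell=\bzeta^\ell\in\Delta^\ell$ implies
$\widehat\bzeta^{\ell+1}=\bzeta^{\ell+1}$. By induction,
\begin{equation}\label{eq:description}
 E=\{\widehat\bzeta^\ell\in\Delta^\ell\text{ for all }\ell<L\},
 \qquad G|_E=Q(\bfC^L\widehat\bzeta^L).
\end{equation}
In particular, the discarded neurons are not needed to recognize $E$.

The right-hand sides of \eqref{eq:description} depend on discrete data, namely
$\br$ and the number and strictness of the inequalities, for which there are
$O_n(1)$ choices. They also depend on $p\le C_{n,d}(\mu+J)$ real parameters:
$\bxi$, $\bs_1,\dots,\bs_J$, $\bfV^1$, $\bfC^L$, and the entries that define the
$\widehat\Phi^\ell$ and $\Delta^\ell$. Let $\cT$ consist of all pairs produced
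by \eqref{eq:description} as these data vary freely.

\emph{The count.}
We argue layer by layer, as in \cite{BMM}. By Warren's theorem
\cite{Warren,GoldbergJerrum}, $k$ polynomials of degree at most $D$ on $\RR^p$
attain at most $(8\mathrm{e}Dk)^p$ sign vectors in $\{-1,0,1\}^k$.

Fix the discrete data. Suppose that the signs of all pre-activations in the
layers before $\ell$ have been fixed at all points of $Z$. On the corresponding
set of parameters, $\widehat\bzeta^\ell$ is, at each point of $Z$, a polynomial
of degree at most $3\ell$. For $\ell<L$, we subdivide according to the signs of
the pre-activations of layer $\ell$ and of the inequalities for $\Delta^\ell$.
These are $|Z|(\mu+O_n(1))$ polynomials. For $\ell=L$, we subdivide according to
the $|Z|\Gamma$ comparisons of the output with the breakpoints of $Q$. All
degrees are at most $3n+1$, and the final signs determine $(E,g)$. Hence
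$|\cT|\le(C_n''M\Gamma|Z|)^{pn}$, which gives \eqref{eq:entropy}.
\end{proof}

\section{Coefficient counts for waves in $d$ dimensions}

Let $\bfA_1,\dots,\bfA_d$ be real symmetric $m\times m$ matrices, and consider
\begin{equation}\label{eq:system}
 \partial_tu+\sum_{i=1}^d\bfA_i\,\partial_{x_i}u=0
 \quad\text{in }\RR^d\times(0,T).
\end{equation}
Solutions are understood in the sense of distributions. We fix a nonempty
bounded open set $\Omega\subset\RR^d$, measure errors in $L^2(\Omega;\RR^m)$,
and write $\cM=\{u(\cdot,t)|_\Omega\mid t\in[0,T]\}$.

\subsection{Motivation}

When the matrices commute, the solution is a finite sum of translated profiles,
and the motion is cheap.

\begin{prop}\label{prop:commuting}
Suppose that the $\bfA_i$ commute. Then there is a bounded set
$\widehat\Omega\supset\Omega$ such that, for all $u_0\in L^2_{\rm loc}$ and
$\alpha>0$,
\[
 \CC(\cM;\alpha)\le m\,\CC(\{u_0|_{\widehat\Omega}\};\alpha)+1 .
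\]
\end{prop}

\begin{proof}
In a common orthonormal eigenbasis $(\bp_k)$ we have
$u(\bx,t)=\sum_{k\le m}\bp_k\bp_k^\top u_0(\bx-t\bc_k)$ with constant velocities
$\bc_k$. Let $\widehat\Omega$ be a ball containing all $\Omega-t\bc_k$ for
$t\in[0,T]$, and run $m$ copies of a network for $u_0$ in parallel. The width,
the ranks and the error grow by a factor of at most $m$. The shifts require one
more coefficient, equal to $t$, in the first bias.
\end{proof}

Otherwise some eigenvalue of the symbol is curved, and waves diffract. This is
the case for the acoustics equations $\partial_tp+c\nabla\cdot\bv=0$,
$\partial_t\bv+c\nabla p=0$ in dimension $d\ge2$. Consider a plane wave of short
wavelength that has passed through a periodic grating. In scaled variables its
envelope is close to
\[
 \sum_{j=0}^{N-1}a_j\,e(j\psi-j^2t).
\]
At each time this is a function of one variable, and $O(N)$ neurons resolve it.
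However, if $N$ is prime and the $a_j$ are random, the envelopes at the times
$1/N,2/N,\dots$ are nearly uncorrelated. Any $N$ of their grid values, chosen
across these times, then carry nearly $N$ bits. Thm.~\ref{thm:compress} turns
this into a lower bound.

\subsection{The coefficient count of diffracting waves}

\begin{thm}[Waves in $d$ dimensions]\label{thm:wave}
Suppose that the $\bfA_i$ do not all commute, and let $T>0$ and $0<\alpha<2$.
There are a number $n_0$, depending only on $d$ and $m$, and a bounded
continuous solution $u$ of \eqref{eq:system} with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $0<\beta<\alpha$,
\[
 \frac{\beta}{\alpha-\beta}\le\CC(\cM;\beta)\le\frac{3\beta}{\alpha-\beta}+n_0 .
\]
In particular, $\CC(\cM;\alpha)=\infty$.
\item There is a rank $\br$ with $\Norm{\br}{1}\le n_0$ such that
$\sup_{t\in[0,T]}|\{u(\cdot,t)\}|_{\cA^\alpha(\cH_\br)}<\infty$.
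\item The coefficient count of $\cM$ at rate $\alpha$ is at most $n_0$ in the
sparse version of Def.~\ref{def:lrnr}. It is at most $d+m+2$ if $\sigma$ is
replaced by the sine.
\end{enumerate}
The same holds, with $m=1$, for the wave equation $\partial_{tt}u=c^2\Delta u$
with $c>0$ and $d\ge2$.
\end{thm}

We first study a single scale, and prove the theorem in
Sec.~\ref{sec:wave_proof}. Implied constants may depend on the equation,
$\Omega$, $T$ and $\alpha$.

\subsection{A wave behind a random grating}

We may assume that $\bfA_1\bfA_2\ne\bfA_2\bfA_1$. By Lemma~\ref{lem:curved},
there is $z_0\in\RR$ near which $\bfA_1+z\bfA_2$ has an analytic eigenvalue
$\lambda(z)$ and an analytic real unit eigenvector $\bp(z)$, with
$\kappa:=\lambda''(z_0)/2\ne0$. For the scalar wave equation take
$\lambda(z)=c\sqrt{1+z^2}$, $\bp=1$ and $z_0=0$; nothing else changes.

Let $N$ be a large prime and $K=N^4$. For $0\le j<N$, put $z_j=z_0+j/K$,
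$\bp_j=\bp(z_j)$, and
\[
 \theta_j(\bx,t)=K^2\bigl(x_1+z_jx_2-\lambda(z_j)t\bigr).
\]
Taylor's formula gives
\begin{equation}\label{eq:phase}
 \theta_j=\phi+j\psi-\kappa j^2t-\epsilon_jt,
 \qquad|\epsilon_j|\lesssim j^3/K\le1/N,
\end{equation}
where $\phi=\theta_0$ and $\psi=K(x_2-\lambda'(z_0)t)$. Let the $a_j$ be complex
random numbers whose real and imaginary parts are independent standard
Gaussians. Then
\begin{equation}\label{eq:w}
 w(\bx,t)=N^{-1/2}\sum_{j=0}^{N-1}\bp_j\re\bigl[a_j\,e(\theta_j(\bx,t))\bigr]
\end{equation}
is a sum of exact plane wave solutions. With probability tending to one as
$N\to\infty$,
\begin{equation}\label{eq:good}
 \sum_j|a_j|^2\le4N,\qquad\sup_{\RR^d\times[0,T]}|w|\le\log N .
\end{equation}
The first bound is the law of large numbers. When it holds, $w$ is a periodic
function of $(\phi,\psi)$ and has Lipschitz constant $N^{O(1)}$ in
$(\phi,\psi,t)\in[0,1]^2\times[0,T]$. Each component of $w$ at a fixed point is
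Gaussian with variance at most one. A union bound over a net of $N^{O(1)}$
points now gives the second bound.

In the coordinates $(x_1+z_0x_2,x_2,\dots,x_d)$, the set $\Omega$ lies in a fixed
cube of integer side length. Hence, for every $\ZZ^2$-periodic $F\ge0$ and every
$t$,
\begin{equation}\label{eq:periodic}
 \int_\Omega F(\phi,\psi)\,\mathrm{d}\bx\lesssim\int_{[0,1]^2}F .
\end{equation}
If $g_j:\RR\to\RR^m$ is $1$-periodic with mean zero, then $g_j(\theta_j)$, as a
function of $(\phi,\psi)$, has its spectrum in $\{(l,lj)\mid l\ne0\}$. These
sets are disjoint for different $j$, so
\begin{equation}\label{eq:orth}
 \Bigl\lVert\sum_jg_j(\theta_j(\cdot,t))\Bigr\rVert_{L^2(\Omega)}^2
 \lesssim\sum_j\Norm{g_j}{L^2(0,1)}^2 .
\end{equation}
In particular, \eqref{eq:good} implies $\Norm{w(\cdot,t)}{L^2(\Omega)}\lesssim1$.

\subsection{The lower bound at one scale}

In the next statement, $v$ stands for the contribution of the coarser scales.

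\begin{prop}\label{prop:wave_lower}
There is $\eta>0$, depending only on $\Omega$, with the following property. Fix
a bounded Lipschitz function $v:\RR^d\times[0,T]\to\RR^m$, an integer $n\ge1$,
and $0<\gamma<1/n$. With probability tending to one as $N\to\infty$, every LRNR
$h$ with at most $n$ coefficients and width at most $N^{1+\gamma}$ satisfies
\[
 \sup_{t\in[0,T]}\inf_{\bs}
 \Norm{v(\cdot,t)+N^{-\alpha}w(\cdot,t)-h(\cdot\,;\bs)}{L^2(\Omega)}
 \ge\eta N^{-\alpha}.
\]
\end{prop}

\begin{proof}
Fix a closed cube $\Omega_0\subset\Omega$ and a number $\gamma'$ with
$n\gamma<\gamma'<1$. Let $\mathbf e_2$ be the second coordinate vector, and put
\[
 J=\lceil N^{\gamma'}\rceil,\qquad t_i=\frac{i}{|\kappa|N},\qquad
 X=\Bigl\{\frac{l\,\mathbf e_2}{KN}\Bigm|0\le l<N\Bigr\},\qquad
 Z=X\times\{1,\dots,J\}.
\]
For large $N$ we have $2\le J<N$, $t_J\le T$ and $\Omega_0+X\subset\Omega$. For
$\bxi\in\Omega_0$, define a Gaussian vector indexed by $Z$,
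\[
 f_{\bxi}(\bx,i)=\bp_0\cdot(N^\alpha v+w)(\bx+\bxi,t_i).
\]

\emph{Step 1: the covariance.}
We use \eqref{eq:phase} and $\bp_0\cdot\bp_j=1+O(N/K)$. The covariance of the
entries at $(\bx,i)$ and $(\bx',i')$ is
\[
 \frac1N\re\sum_{j=0}^{N-1}e\Bigl(\Delta\phi+j\Delta\psi+\frac{bj^2}N\Bigr)
 +O\Bigl(\frac1N\Bigr),\qquad b=\pm(i-i'),
\]
where $\Delta\phi$ and $\Delta\psi$ are the differences of the phases at the two
points. The variances lie in $[\frac12,1]$. If $i=i'$ and $\bx\ne\bx'$, then
$N\Delta\psi$ is an integer not divisible by $N$, and the sum vanishes. If
$i\ne i'$, then $2b$ is invertible modulo $N$. Expanding the square and summing
a geometric series for each difference $l$ of indices gives
\[
 \Bigl|\sum_je\Bigl(j\Delta\psi+\frac{bj^2}N\Bigr)\Bigr|^2
 \le N+\sum_{l=1}^{N-1}\frac1{\dist(2bl/N,\ZZ)}\lesssim N\log N .
\]
So for every $E\subset Z$ with $|E|\ge N$, the covariance matrix $\Sigma$ of
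$f_{\bxi}|_E$ satisfies
\begin{equation}\label{eq:cov}
 \tr\Sigma\ge\frac{|E|}2,\qquad
 \Norm{\Sigma}{F}^2\lesssim|E|^2\,\frac{\log N}N .
\end{equation}

\emph{Step 2: a fixed table is unlikely to fit.}
Let $\lambda_k$ be the eigenvalues of $\Sigma$. For any fixed $g:E\to\RR$ and
$\tau>0$, Gaussian integration in an eigenbasis gives
\[
 \EE\exp\Bigl(-\tau\sum_E|f_{\bxi}-g|^2\Bigr)
 \le\prod_k(1+2\tau\lambda_k)^{-1/2}
 \le\exp\bigl(-\tau\tr\Sigma+\tau^2\Norm{\Sigma}{F}^2\bigr).
\]
Take $\tau=|E|/(8\Norm{\Sigma}{F}^2)$. By Markov's inequality and \eqref{eq:cov},
there is $c_0>0$ such that
\begin{equation}\label{eq:smallball}
 \PP\Bigl(\sum_E|f_{\bxi}-g|^2\le\frac{|E|}4\Bigr)
 \le\exp\Bigl(-\frac{|E|^2}{64\Norm{\Sigma}{F}^2}\Bigr)
 \le\exp\Bigl(-\frac{c_0N}{\log N}\Bigr).
\end{equation}

\emph{Step 3: a union bound.}
Let $Q$ round to the nearest point of
$\frac1{20}\ZZ\cap[-N^{\alpha+1}-1,N^{\alpha+1}+1]$. Apply
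Thm.~\ref{thm:compress} with $M=\lfloor N^{1+\gamma}\rfloor$ and $S=J/2$. Then
\[
 \log|\cT|\lesssim_n\bigl(N^{1+\gamma-\gamma'/n}+N^{\gamma'}\bigr)\log N
 =o(N/\log N).
\]
Let $\Xi\subset\Omega_0$ be an $N^{-\alpha-10}$-net with $N^{O(1)}$ points. By
\eqref{eq:smallball}, with probability tending to one, \eqref{eq:good} holds and
\begin{equation}\label{eq:nofit}
 \sum_E|f_{\bxi'}-g|^2>\frac{|E|}4
 \quad\text{for all $\bxi'\in\Xi$ and all $(E,g)\in\cT$ with $|E|\ge N$.}
\end{equation}
We assume these events from now on. For large $N$ they imply that the entries of
$f_{\bxi}$ are bounded by $N^{\alpha+1}$ and are $N^{\alpha+9}$-Lipschitz in
$\bxi$.

\emph{Step 4: conclusion.}
Let $h$ be as in the statement, and let $\bs_1,\dots,\bs_J$ be arbitrary. The
scalar LRNR $\tilde h=N^\alpha\bp_0\cdot h$ has the same rank and width. Given
$\bxi\in\Omega_0$, let $\bxi'$ be a nearest point of $\Xi$, and take the
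partition of $Z$ that Thm.~\ref{thm:compress} provides for $\tilde h$ and
$\bxi$. The sets with fewer than $N$ points cover at most $NJ/2=|Z|/2$ points.
Summing \eqref{eq:nofit} over the other sets, we get
\[
 \frac1{|Z|}\sum_Z\bigl|f_{\bxi'}(\bx,i)
 -Q(\tilde h(\bx+\bxi;\bs_i))\bigr|^2>\frac18 .
\]
For every $y\in\RR$ we have
$|f_{\bxi'}-Q(y)|\le|f_{\bxi}-y|+\frac1{20}+\frac1N$. Since
$8^{-1/2}-\frac1{20}-\frac1N>\frac14$, it follows that
\[
 \frac1{|Z|}\sum_Z\bigl|f_{\bxi}(\bx,i)-\tilde h(\bx+\bxi;\bs_i)\bigr|^2
 >\frac1{16}.
\]
Integrating over $\bxi\in\Omega_0$ yields
\[
 \frac1J\sum_{i=1}^J
 \Norm{(v+N^{-\alpha}w)(\cdot,t_i)-h(\cdot\,;\bs_i)}{L^2(\Omega)}^2
 \ge\frac{|\Omega_0|}{16}N^{-2\alpha}.
\]
As the $\bs_i$ were arbitrary, the claim holds with $\eta=|\Omega_0|^{1/2}/4$.
\end{proof}

\subsection{The constructions at one scale}

Part (i) below shows that the exponent $1/n$ has the correct order. The idea is
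that, modulo one, all $N$ phases are linear functions of about $3k$ common
features, with slopes of size $N^{1/k}$.

\begin{prop}\label{prop:wave_upper}
There is $n_*=n_*(d,m)$ such that the following holds for all large $N$ under
\eqref{eq:good}. Let $P\ge2$ and $k\ge1$ be integers. Each of the following
approximates $w(\cdot,t)$ in $L^2(\Omega)$ with error $O(P^{-2})$, uniformly for
$t\in[0,T]$:
\begin{enumerate}[label=(\roman*)]
\item one LRNR with $3k+n_*$ coefficients and width $O_k(N^{1+1/k}P)$;
\item a separate LRNR for each $t$, with $n_*$ coefficients and width $O(NP)$;
\item one LRNR in the sparse version, with $n_*$ coefficients, whose width and
number of nonzero weights are $O(NP)$.
\end{enumerate}
The depths are bounded by an absolute constant, and the ranks do not depend on
$N$, $P$ or $t$.
\end{prop}

\begin{proof}
The phases $\phi$ and $\psi$ are linear in $(\bx,t)$ and have size $O(N^8)$ on
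$\Omega\times[0,T]$. So Lemma~\ref{lem:frac} computes $\{\phi\}$ and $\{\psi\}$
with nine ridge layers of size $O(N)$. By \eqref{eq:periodic}, the points
$\bx\in\Omega$ at which this or any later fractional part involving $\bx$ is
computed incorrectly form a set whose measure tends to zero with $\tau$,
uniformly in $t$. The computed fractional parts always lie in $[0,1]$, so the
outputs below are bounded independently of $\tau$. Taking $\tau$ small, we may
ignore this set.

Let $g_j$ be the piecewise linear interpolant of
$\theta\mapsto N^{-1/2}\bp_j\re[a_je(\theta)]$ at the nodes $P^{-1}\ZZ$. It is
$1$-periodic and has mean zero, and its uniform error is
$O(N^{-1/2}|a_j|P^{-2})$. By \eqref{eq:orth} and \eqref{eq:good},
\begin{equation}\label{eq:interp}
 \Bigl\lVert w(\cdot,t)-\sum_jg_j(\theta_j(\cdot,t))\Bigr\rVert_{L^2(\Omega)}
 \lesssim P^{-2}.
\end{equation}

(i) Let $R=\lceil N^{1/k}\rceil$, and write $j=\sum_{i<k}j_iR^i$ and
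$j^2=\sum_{i<2k}j_i'R^i$ with digits in $\{0,\dots,R-1\}$. By \eqref{eq:phase},
$\theta_j$ is congruent modulo one to
\[
 \Theta_j=\{\phi\}+\sum_{i<k}j_i\{R^i\psi\}
 -\sum_{i<2k}j_i'\{R^i\kappa t\}-\epsilon_jt,
 \qquad|\Theta_j|\lesssim kR .
\]
The $k$ numbers $\{R^i\psi\}=\{R^i\{\psi\}\}$ are obtained from $\{\psi\}$ by a
single ridge layer of size $O_k(N)$. On the range of $\Theta_j$, the function
$g_j$ has $O(kRP)$ breakpoints. Hence $\sum_jg_j(\Theta_j)$ is one ridge layer
of size $O(kRNP)$. Its inputs are $k+1$ computed numbers and $2k+1$ prescribed
functions of time. All other layers have $O(d+m)$ inputs. The claim follows from
Sec.~\ref{sec:ridge} and \eqref{eq:interp}.

(ii) For fixed $t$ we have $w=\cos(2\pi\phi)\re F(\psi)-\sin(2\pi\phi)\im F(\psi)$.
Here $F$ is a vector-valued trigonometric polynomial of degree less than $N$,
with $\Norm{F}{L^2(0,1)}\le2$ and $|F|\le2\sqrt N$. Interpolate $F$, the cosine
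and the sine on $NP$ equal subintervals of $[0,1]$. The $L^2$ error for $F$ is
$O((NP)^{-2}\Norm{F''}{L^2})=O(P^{-2})$, and the other two errors are uniformly
$O((NP)^{-2})$. Compute the $2m$ products from $4ab=(a+b)^2-(a-b)^2$, with the
square interpolated on $NP$ equal subintervals of $[-3\sqrt N,3\sqrt N]$. This
adds an error $O(N(NP)^{-2})$. Now use \eqref{eq:periodic}.

(iii) Take $R=\lceil\sqrt N\rceil$ and the digits from (i) with $k=2$. Compute
$\{\phi\}$ and the $6R$ numbers
\[
 \{lR^i\psi\}\quad(i<2),\qquad\{lR^i\kappa t\}\quad(i<4),\qquad0\le l<R,
\]
by Lemma~\ref{lem:frac} with $p=17$. Store every intermediate number $y$ in two
neurons $\sigma(\pm y)$ of an extra layer before it is used. This takes
$O(R^2)=O(N)$ nonzero weights. Modulo one, $\theta_j$ equals $-\epsilon_jt$ plus
a signed sum of seven stored numbers, and this expression is $O(1)$. Thus each
$g_j(\theta_j)$ takes $O(P)$ further weights.

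Each weight matrix is now a single sparse matrix, and each bias is affine in
$t$, so every layer has at most three coefficients. The times at which some
$\{lR^i\kappa t\}$ is computed incorrectly form a set of arbitrarily small
measure. At such a time we use the coefficients of a nearby time, which suffices
because $w$ is uniformly continuous.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wave}}\label{sec:wave_proof}

We choose large primes $N_\nu$, with $N_{\nu+1}\ge N_\nu^2$, and waves $w_\nu$ of
the form \eqref{eq:w} by induction. Suppose that
$v_\nu=\sum_{l<\nu}N_l^{-\alpha}w_l$ has been chosen. It is a finite sum of
sinusoidal plane waves. Interpolating each of them, we find a constant $C_\nu$
such that, for every $M$, one ridge layer of size $M$ in $(\bx,t)$ approximates
$v_\nu$ on $\Omega\times[0,T]$ with uniform error $C_\nu M^{-2}$.

Take $N_\nu$ so large that $C_\nu\le N_\nu^{2-\alpha}$, and that some $w_\nu$
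satisfies both \eqref{eq:good} and the conclusion of Prop.~\ref{prop:wave_lower}
for
\[
 v=v_\nu,\qquad 1\le n\le\nu,\qquad\gamma=\frac{\nu}{(\nu+1)n}.
\]
By \eqref{eq:good}, the series $u=\sum_\nu N_\nu^{-\alpha}w_\nu$ converges
uniformly, so $u$ is a bounded continuous solution. Moreover,
\begin{equation}\label{eq:tail}
 \sup_t\Norm{(u-v_{\nu+1})(\cdot,t)}{L^2(\Omega)}
 \lesssim N_{\nu+1}^{-\alpha}\le N_\nu^{-2\alpha}.
\end{equation}

\emph{The lower bound.}
Suppose that $n$ coefficients give the rate $\beta$. Apply this with
$M=\lfloor N_\nu^{1+\gamma}\rfloor$ and $\gamma$ as above. By
Prop.~\ref{prop:wave_lower} and \eqref{eq:tail}, for all large $\nu$,
\[
 \tfrac12\eta N_\nu^{-\alpha}\le CN_\nu^{-\beta(1+\gamma)}
\]
with $C$ independent of $\nu$. Letting $\nu\to\infty$ gives
$\beta(1+1/n)\le\alpha$. Hence $\beta<\alpha$ and $n\ge\beta/(\alpha-\beta)$.

\emph{The upper bounds.}
Given $M\ge N_1$, choose $\nu$ with $N:=N_\nu\le M<N_{\nu+1}$. The tail
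\eqref{eq:tail} is $O(M^{-\alpha})$. The sum $v_\nu$ is approximated in the
first layer with error $C_\nu M^{-2}\le M^{-\alpha}$. Passing the result through
the remaining layers costs $O(d+m)$ coefficients in total. It remains to treat
$N^{-\alpha}w_\nu$.

For (a), let $k=\lceil\beta/(\alpha-\beta)\rceil$, so that
$1+1/k\le\alpha/\beta$. If $M\le N^{\alpha/\beta}$, we omit the term, at a cost
$O(N^{-\alpha})=O(M^{-\beta})$. Otherwise we use
Prop.~\ref{prop:wave_upper}(i) with $P=\lceil2MN^{-\alpha/\beta}\rceil$. The
width is $O_k(M)$, and the error is
$O(N^{-\alpha}P^{-2})=O(N^{-\alpha}P^{-\beta})=O(M^{-\beta})$.

For (b) and the first part of (c), we use parts (ii) and (iii) with
$P=\lceil2M/N\rceil$. The width is $O(M)$, and the error is
$O(N^{-\alpha}P^{-2})=O(M^{-\alpha})$. Finally, $v_{\nu+1}$ is a sum of at most
$2M$ sinusoidal plane waves. With the sine activation it is exactly a LRNR of
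rank $(d,2;m,0)$. This proves the second part of (c). \qed

\section{Coefficient counts for Burgers' equation}

We now consider entropy solutions of
\begin{equation}\label{eq:burgers}
 \partial_tu+\partial_x(u^2/2)=0\quad\text{in }\RR\times(0,1],
 \qquad u(\cdot,0)=u_0,
\end{equation}
with errors measured in $L^1(\Omega)$, where $\Omega=(0,1)$.

\subsection{Motivation}

A narrow positive spike spreads into a triangular wave. Suppose that an interval
has many slots, each of which may hold a spike. To evaluate $u_0$ at a point, a
network has to inspect one slot. To evaluate $u(\cdot,1)$, it has to know whether
any of the slots is occupied. We let many intervals draw their spikes from one
table of size $N$, so that the first task is a single lookup and the second
involves many entries.

\subsection{The coefficient count of an entropy solution}

\begin{thm}[Burgers' equation]\label{thm:burgers}
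There is an absolute constant $n_1$ with the following property. Let $\alpha>1$
and $0<\delta<\min\{1,(\alpha-1)/5\}$. There is a nonnegative $u_0\in BV(\RR)$,
compactly supported in $\Omega$, such that
\begin{enumerate}[label=(\alph*)]
\item $\CC(\{u_0\};\alpha)\le n_1$;
\item for every $0<\beta<\alpha$, the entropy solution of \eqref{eq:burgers}
satisfies
\[
 \frac{\delta\beta}{\alpha-\beta}\le\CC(\{u(\cdot,1)\};\beta)
 \le\frac{\delta\beta}{\alpha-\beta}+n_1 .
\]
\end{enumerate}
In particular, $\{u(\cdot,1)\}$ and the solution manifold have infinite count at
rate $\alpha$.
\end{thm}

The condition $\alpha>1$ is necessary. Indeed, approximation by step functions
shows that every single $BV$ profile has count at most three at rate one.

\subsection{One block of spikes}

Let $N$ be a large prime, $q=\lceil N^\delta\rceil$, and
$\eps=(qN^{1+\alpha})^{-1/2}$. Write $[q]=\{0,\dots,q-1\}$, and identify
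$\ZZ_N$ with $\{0,\dots,N-1\}$. A block is determined by distinct residues
$\omega_z\in\ZZ_N$ for $z\in[q]$, labels $c_p\in[q]$ for $p\in\ZZ_N$, and a
position $x_*$.

For $(a,b)\in Z:=[q]\times\ZZ_N$, the \emph{bin} $(a,b)$ is the interval of
length $2q\eps$ that starts at $x_{a,b}=x_*+2q\eps(aN+b)$. Its \emph{slot}
$z\in[q]$ is the interval $x_{a,b}+\frac{\eps}{2q^2}[z,z+1)$. The slot is
\emph{filled} if
\begin{equation}\label{eq:filled}
 c_{b+a\omega_z}=z .
\end{equation}
Let $w_0$ equal $2q^2\eps$ on the filled slots and zero elsewhere. Each spike
then has mass $\eps^2$. Through $z=c_p$, the filled slots of a bin correspond
bijectively to the solutions $p\in\ZZ_N$ of
\begin{equation}\label{eq:incidence}
 b+a\omega_{c_p}\equiv p\pmod N .
\end{equation}
Let $H(a,b)\le q$ be their number. Each pair $(a,p)$ determines one $b$, so there
are $qN$ spikes in all, and $\Norm{w_0}{L^1}=N^{-\alpha}$. The length of the
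block and the total variation of $w_0$ are at most
\begin{equation}\label{eq:tv}
 4q^3N\eps=4q^{5/2}N^{(1-\alpha)/2},
\end{equation}
which tends to zero as $N\to\infty$. We always place the block inside $\Omega$.

\begin{lem}\label{lem:profile}
The entropy solution $w$ with data $w_0$ vanishes outside the block for $t\le1$.
At $t=1$ it vanishes in the bins with $H=0$. In a bin with $H\ge1$ whose first
filled slot starts at $\bar x$, it equals $x-\bar x$ for
$0<x-\bar x<\sqrt{2H}\,\eps$, and zero elsewhere.
\end{lem}

\begin{proof}
First keep only the spikes of one bin, and translate so that $\bar x=0$. The
primitive $U$ of the data vanishes for $y\le0$ and equals $H\eps^2$ for
$y\ge y_0:=\eps/(2q)$. By the Lax--Oleinik formula \cite[Sec.~3.4]{Evans}, the
solution is $(x-y)/t$, where $y$ minimizes $U(y)+(x-y)^2/(2t)$.

For $t\le1$, the minimizer is $y=x$ if $x<0$ or $x>y_0+\sqrt{2H}\eps$. Since
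$2y_0+\sqrt{2q}\,\eps<2q\eps$, the solutions that belong to different bins have
disjoint supports. Their sum is therefore the entropy solution.

Now let $t=1$ and $0<x\le2q\eps$. For $0<y\le y_0$ we have
$U(y)\ge\min\{2q^2\eps y,\eps^2\}\ge2q\eps y\ge xy$. So these $y$, like all
$y<0$, give a larger value than the value $x^2/2$ at $y=0$. Every $y>y_0$ gives
at least $H\eps^2$, with equality when $y=x$. The minimizer is thus $0$ if
$x^2/2<H\eps^2$, and $x$ if $x^2/2>H\eps^2$.
\end{proof}

\subsection{The lower bound for one block}

For $E\subset Z$, let $\deg_E(p,z)$ be the number of $(a,b)\in E$ with
$b+a\omega_z=p$. For each $z$, its average over $p$ is $|E|/N$.

\begin{lem}\label{lem:mixing}
For large $N$, the residues $\omega_z$ can be chosen so that every $E\subset Z$
satisfies
\[
 \sum_{p,z}\Bigl(\deg_E(p,z)-\frac{|E|}N\Bigr)^2\le6Dq|E|,
 \qquad D=\lceil\log N\rceil .
\]
\end{lem}

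\begin{proof}
Choose a $q$-element subset $\{\omega_z\}$ of $\ZZ_N$ uniformly at random. Fix
$l\ne0$ in $\ZZ_N$ and an arc $[i/q,(i+1)/q)$ of $\RR/\ZZ$. The probability that
the arc contains at least $D$ of the points $l\omega_z/N$ is at most
$\binom qD(2/q)^D\le2^D/D!=o(N^{-2})$. So there is a choice for which this happens
for no $l$ and no arc. For each $l\ne0$, the points then split into at most $3D$
classes, each $1/q$-separated modulo one.

The large sieve inequality \cite{MontgomeryVaughan} states that
$1/q$-separated points $y_k\in\RR/\ZZ$ satisfy
$\sum_k|\sum_{a\in[q]}F(a)e(ay_k)|^2\le2q\sum_a|F(a)|^2$ for all complex $F$. Put
$F_l(a)=\sum_b1_E(a,b)e(lb/N)$. By Parseval's identity on $\ZZ_N$, used twice,
the sum in the lemma equals
\[
 \frac1N\sum_{l\ne0}\sum_z\Bigl|\sum_aF_l(a)\,e(al\omega_z/N)\Bigr|^2
 \le\frac{6Dq}N\sum_{l,a}|F_l(a)|^2=6Dq|E| . \qedhere
\]
\end{proof}

We fix such residues, and choose the labels $c_p$ independently and uniformly
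from $[q]$.

\begin{prop}\label{prop:burgers_lower}
Fix $n\ge1$ and $0<\gamma<\delta/n$. With probability tending to one as
$N\to\infty$, every member of every LRNR with at most $n$ coefficients and width
at most $N^{1+\gamma}$ is at $L^1$ distance at least $N^{-\alpha}/1600$ from
$w(\cdot,1)$ on the block.
\end{prop}

\begin{proof}
We use McDiarmid's inequality \cite{McDiarmid}: if $Y$ is a function of $N$
independent variables, and changing one of them changes $Y$ by at most $\Lambda$,
then $\PP(Y\le\EE Y-y)\le\exp(-2y^2/(N\Lambda^2))$ for $y>0$.

\emph{Step 1: many bins are empty.}
For $a\ne0$ the residues $b+a\omega_z$ are distinct, so
$\PP(H(a,b)=0)=(1-1/q)^q\ge\frac14$. Changing one label changes the number of
empty bins by at most $q$. Hence, with probability tending to one, at least
$|Z|/5$ bins are empty.

\emph{Step 2: a fixed large set is unlikely to be almost empty.}
Let $E\subset Z$ with $|E|\ge24DN$, and put $\bar d=|E|/N$. Call $(p,z)$
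\emph{light} if $\deg_E(p,z)\le2\bar d$. All other pairs satisfy
$\deg_E\le2(\deg_E-\bar d)^2/\bar d$. By Lemma~\ref{lem:mixing}, their degrees
sum to at most $12DqN\le q|E|/2$. All degrees together sum to $q|E|$, so the
light ones sum to at least $q|E|/2$.

Let $Y$ count the bins $(a,b)\in E$ that have a filled slot $z$ for which
$(b+a\omega_z,z)$ is light. If a bin has $k$ slots whose pairs are light, it is
counted with probability at least $1-\exp(-k/q)\ge k/(2q)$. Hence
$\EE Y\ge|E|/4$. Changing one label changes $Y$ by at most $2\bar d$. Therefore
\begin{equation}\label{eq:occupied}
 \PP\bigl(\text{at most $|E|/8$ bins of $E$ have $H\ge1$}\bigr)
 \le\PP(Y\le|E|/8)\le\exp(-N/128).
\end{equation}

\emph{Step 3: compression.}
Fix $\gamma'$ with $n\gamma<\gamma'<\delta$. Apply Thm.~\ref{thm:compress} with
$X=\{x_{a,b}\}$, which we identify with $Z$, and with
\[
 J=1,\qquad M=\lfloor N^{1+\gamma}\rfloor,\qquad S=N^{\gamma'},\qquad
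 Q=1_{(\eps/4,\infty)} .
\]
Then $\log|\cT|=o(N)$. By \eqref{eq:occupied}, the following holds with
probability tending to one. For every $(E,g)\in\cT$ whose zero set
$\{g=0\}$ has at least $24DN$ elements, more than one eighth of the bins in that
zero set have $H\ge1$. Assume this event and that of Step 1.

Given $h$, $\bs$ and $\xi\in[3\eps/4,\eps]$, put
$G(a,b)=Q(h(x_{a,b}+\xi;\bs))$. We claim that $G\ne1_{\{H\ge1\}}$ on at least
$|Z|/100$ bins. If $G$ has at most $|Z|/10$ zeros, this follows from Step 1.
Otherwise, take the partition from Thm.~\ref{thm:compress}. The pieces with fewer
than $24DN$ zeros contain at most $24DNS=o(|Z|)$ zeros in total. More than one
eighth of the remaining zeros have $H\ge1$, which proves the claim.

By Lemma~\ref{lem:profile}, $w(x_{a,b}+\xi,1)$ is zero if $H=0$, and is at least
$\eps/2$ if $H\ge1$. So each of these $qN/100$ bins has an error of at least
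$\eps/4$ at the point $x_{a,b}+\xi$. Integrating over $\xi$ gives the lower bound
$(qN/100)(\eps/4)^2=N^{-\alpha}/1600$.
\end{proof}

\subsection{The constructions for one block}

We say that a function is \emph{realized} with a given rank and width if networks
of that rank and width approximate it arbitrarily well in $L^1(\Omega)$.

\begin{prop}\label{prop:burgers_upper}
The data $w_0$ are realized with $O(1)$ coefficients and width $O(N)$. For each
integer $k\ge1$, the profile $w(\cdot,1)$ is realized with $k+O(1)$ coefficients
and width $O_k(N^{1+\delta/k})$. The depths and the $O(1)$ terms are bounded by an
absolute constant, and the ranks do not depend on $N$.
\end{prop}

\begin{proof}
Both networks begin with two staircase functions, with $q$ and $N$ steps, that
recover $a$, $b$ and the offset $y=x-x_{a,b}$ from $x$. Jumps are replaced by
steep ramps, which affects a set of $x$ of arbitrarily small measure. Both
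networks will produce a nonnegative number, and we finish by taking its minimum
with a steep trapezoid of height $2q^2\eps$ supported on the block. The output is
then bounded and vanishes outside the block, so the exceptional set can be
ignored. We use repeatedly that any function on $O(N)$ consecutive integers has a
piecewise linear interpolant with $O(N)$ breakpoints.

For $w_0$, a third staircase gives the slot index $z$ from $y$. Beyond the last
slot we set $z=q$, and we put $\omega_q=0$. We look up $\omega_z$, and compute
$a\omega_z$ from the squares of the integers $a\pm\omega_z$. We then reduce
$b+a\omega_z$ modulo $N$ to get $p$; on the integers of $[0,N^2]$ this takes
$O(N)$ breakpoints. Finally we look up $c_p$. By \eqref{eq:filled}, the output is
$2q^2\eps\,\sigma(1-|c_p-z|)$.

For $w(\cdot,1)$, let $R=\lceil q^{1/k}\rceil$. One ridge layer of size $O(kq)$
gives the $k$ digits of $a=\sum_{i<k}a_iR^i$. For $p\in\ZZ_N$, the integer
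\[
 \Theta_p=b-p+\sum_{i<k}a_i\,\bigl(R^i\omega_{c_p}\bmod N\bigr)
\]
is affine in $(b,a_0,\dots,a_{k-1})$ and has size $O(kRN)$. It is divisible by $N$
exactly when \eqref{eq:incidence} holds. On the integers of this range, the
indicator of $N\ZZ$ agrees with a piecewise linear function $\chi$ that has
$O(kR)$ breakpoints. So a single ridge layer of size $O(kRN)$ computes
\[
 H=\sum_p\chi(\Theta_p),\qquad
 H'=\sum_p2^{-c_p}\chi(\Theta_p)=\sum_{z\text{ filled}}2^{-z}.
\]
This is the only layer with more than $O(1)$ inputs, and it has $k+O(1)$ of them.

If $H\ge1$, the first filled slot $\bar z$ is determined by
$2^{-\bar z}\le H'<2^{1-\bar z}$. As $H'$ takes finitely many values, $\bar z$ is
given by a continuous piecewise linear function of $H'$ with $O(q)$ breakpoints.
We look up $\sqrt{2H}$ and put $\bar y=y-\bar z\eps/(2q^2)$. By
Lemma~\ref{lem:profile},
\[
 \sigma\bigl(\min\{\bar y,\ \Lambda(\sqrt{2H}\,\eps-\bar y)\}\bigr)
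\]
converges boundedly almost everywhere to $w(x,1)$ as $\Lambda\to\infty$. This
includes the case $H=0$, where the expression vanishes for any value of $\bar z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:burgers}}

For $\nu\ge1$ we place a block with parameter $N_\nu$ in the interval
$(\frac12+2^{-\nu-2},\frac12+2^{-\nu-1})$. We require $N_{\nu+1}\ge N_\nu^2$, and
choose $N_\nu$ and the labels inductively so that:
\begin{itemize}
\item the block fits into its interval and has total variation at most
$2^{-\nu}$, as \eqref{eq:tv} allows;
\item the sum of the earlier blocks has at most $N_\nu$ linear pieces, both at
$t=0$ and at $t=1$;
\item the conclusion of Prop.~\ref{prop:burgers_lower} holds for all $n\le\nu$,
with $\gamma=\delta\nu/((\nu+1)n)$.
\end{itemize}
Let $u_0$ be the sum of the blocks. It belongs to $BV$ and is supported in
$[\frac12,\frac34]$. By Lemma~\ref{lem:profile} and $L^1$ contraction, $u(\cdot,1)$
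is the sum of the solutions for the individual blocks.

If $n$ coefficients give the rate $\beta$ for $u(\cdot,1)$, then the error on the
$\nu$-th block shows that $N_\nu^{-\alpha}\le CN_\nu^{-\beta(1+\gamma)}$ for all
$\nu\ge n$. Thus $\beta(1+\delta/n)\le\alpha$, which is the lower bound in (b).

For the upper bounds, let $N_\nu\le M<N_{\nu+1}$. At either time, the earlier
blocks are realized by one ridge layer of size $O(M)$, and the later blocks have
total mass $O(M^{-\alpha})$. At $t=0$, Prop.~\ref{prop:burgers_upper} realizes the
$\nu$-th block with width $O(M)$. This proves (a).

At $t=1$, let $k=\lceil\delta\beta/(\alpha-\beta)\rceil$, so that
$1+\delta/k\le\alpha/\beta$. If $M\ge N_\nu^{\alpha/\beta}$, the $\nu$-th block is
realized with width $O_k(M)$. Otherwise we omit it, at a cost
$N_\nu^{-\alpha}\le M^{-\beta}$. So $k+O(1)$ coefficients give the rate $\beta$,
which completes (b). \qed

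\section{Conclusion}

We have given a method for bounding the coefficient count of ReLU LRNRs with
rank-1 weight expansions from below, at any depth. For a diffracting wave with $N$
random modes, $n$ coefficients require a width of $N^{1+1/n-o(1)}$, while
$3n+O(1)$ coefficients suffice at width $O(N^{1+1/n})$ for any fixed relative
error. Superposing such waves yields solutions whose motion has no bounded count
at the rate of their snapshots. For suitable entropy solutions of Burgers'
equation, the same method determines the count up to an additive constant.

In the linear examples, sparse layers or a periodic activation remove the
obstruction, which gives an approximation-theoretic reason to include them in the
architecture. It remains open to close the factor of three in
Thm.~\ref{thm:wave}, and to find lower bounds of comparable strength for those two
variants.

\appendix

\section{Curvature of the dispersion relation}

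The following is a form of a theorem of Motzkin and Taussky
\cite{MotzkinTaussky}. We include the short proof.

\begin{lem}\label{lem:curved}
Let $\bfA_1$ and $\bfA_2$ be real symmetric matrices that do not commute. Then near
some $z_0\in\RR$, the matrix $\bfA_1+z\bfA_2$ has an analytic eigenvalue
$\lambda(z)$ with $\lambda''(z_0)\ne0$, and a corresponding analytic real unit
eigenvector.
\end{lem}

\begin{proof}
By Rellich's theorem \cite[Ch.~II, \S6]{Kato}, on an interval around $0$ there are
analytic eigenvalues $\lambda_k(z)$ and an analytic orthonormal basis of real
eigenvectors $\bp_k(z)$. Differentiating the eigenvalue equation gives
$\lambda_k'(0)=\bp_k(0)\cdot\bfA_2\bp_k(0)$. Suppose that every $\lambda_k$ is
affine. Comparing the coefficients of $z^2$ in
$\tr(\bfA_1+z\bfA_2)^2=\sum_k\lambda_k(z)^2$ gives
\[
 \Norm{\bfA_2}{F}^2=\sum_k\bigl(\bp_k(0)\cdot\bfA_2\bp_k(0)\bigr)^2 .
\]
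Thus $\bfA_2$ is diagonal in the basis $(\bp_k(0))$. So is $\bfA_1$, and the two
matrices commute, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Achour}
E.~M. Achour, A.~Foucault, S.~Gerchinovitz and F.~Malgouyres,
\emph{A general approximation lower bound in $L^p$ norm, with applications to
feed-forward neural networks}, NeurIPS, 2022.

\bibitem{Alltop}
W.~O. Alltop, \emph{Complex sequences with low periodic correlations},
IEEE Trans. Inform. Theory 26 (1980), 350--354.

\bibitem{BMM}
P.~L. Bartlett, V.~Maiorov and R.~Meir, \emph{Almost linear VC-dimension bounds
for piecewise polynomial networks}, Neural Comput. 10 (1998), 2159--2173.

\bibitem{BerryKlein}
M.~V. Berry and S.~Klein, \emph{Integer, fractional and fractal Talbot effects},
J. Modern Opt. 43 (1996), 2139--2164.

\bibitem{Brenner}
P.~Brenner, \emph{The Cauchy problem for symmetric hyperbolic systems in $L_p$},
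Math. Scand. 19 (1966), 27--37.

\bibitem{ChazelleFriedman}
B.~Chazelle and J.~Friedman, \emph{A deterministic view of random sampling and
its use in geometry}, Combinatorica 10 (1990), 229--249.

\bibitem{FastLRNR}
W.~Cho, K.~Lee, N.~Park, D.~Rim and G.~Welper, \emph{FastLRNR and sparse physics
informed backpropagation}, Results Appl. Math. 25 (2025).

\bibitem{CLPRW}
W.~Cho, K.~Lee, N.~Park, D.~Rim and G.~Welper, \emph{Learning low rank neural
representations of hyperbolic wave dynamics from data}, arXiv:2510.25123, 2025.

\bibitem{ChoMeta}
W.~Cho, K.~Lee, D.~Rim and N.~Park, \emph{Hypernetwork-based meta-learning for
low-rank physics-informed neural networks}, NeurIPS, 2023.

\bibitem{Choi}
M.~Choi, S.~Dhar, H.~Kwon, K.~Lee and D.~Rim, \emph{Spatially local mini-batching
for implicit neural representations}, arXiv:2611.22236, 2026.

\bibitem{Dhar}
S.~Dhar, D.~Rim and X.~Yuan, \emph{Multi-layer displacement: interpolating moving
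fronts from few snapshots with low-rank neural representations},
arXiv:2611.38521, 2026.

\bibitem{Evans}
L.~C. Evans, \emph{Partial Differential Equations}, 2nd ed., Amer. Math. Soc.,
2010.

\bibitem{GoldbergJerrum}
P.~W. Goldberg and M.~R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis
dimension of concept classes parameterized by real numbers}, Mach. Learn. 18
(1995), 131--148.

\bibitem{GreifUrban}
C.~Greif and K.~Urban, \emph{Decay of the Kolmogorov $N$-width for wave
problems}, Appl. Math. Lett. 96 (2019), 216--222.

\bibitem{Kato}
T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{Larsen}
K.~G. Larsen, \emph{Higher cell probe lower bounds for evaluating polynomials},
FOCS, 2012.

\bibitem{Matousek}
J.~Matou\v{s}ek, \emph{Lectures on Discrete Geometry}, Springer, 2002.

\bibitem{McDiarmid}
C.~McDiarmid, \emph{On the method of bounded differences}, Surveys in
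Combinatorics, Cambridge Univ. Press, 1989, 148--188.

\bibitem{NeRF}
B.~Mildenhall, P.~P. Srinivasan, M.~Tancik, J.~T. Barron, R.~Ramamoorthi and
R.~Ng, \emph{NeRF: Representing scenes as neural radiance fields for view
synthesis}, ECCV, 2020.

\bibitem{MontgomeryVaughan}
H.~L. Montgomery and R.~C. Vaughan, \emph{The large sieve}, Mathematika 20
(1973), 119--134.

\bibitem{MotzkinTaussky}
T.~S. Motzkin and O.~Taussky, \emph{Pairs of matrices with property L},
Trans. Amer. Math. Soc. 73 (1952), 108--114.

\bibitem{OhlbergerRave}
M.~Ohlberger and S.~Rave, \emph{Reduced basis methods: success, limitations and
future challenges}, Proceedings of ALGORITMY, 2016, 1--12.

\bibitem{PTW}
R.~Panigrahy, K.~Talwar and U.~Wieder, \emph{Lower bounds on near neighbor search
via metric expansion}, FOCS, 2010.

\bibitem{RimWelperPerf}
D.~Rim and G.~Welper, \emph{Performance bounds for reduced order models with
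application to parametric transport}, preprint, 2023.

\bibitem{RimWelper}
D.~Rim and G.~Welper, \emph{A low rank neural representation of entropy
solutions}, arXiv:2406.05694, 2024.

\bibitem{Siegel}
A.~Siegel, \emph{On universal classes of extremely random constant-time hash
functions}, SIAM J. Comput. 33 (2004), 505--543.

\bibitem{Telgarsky}
M.~Telgarsky, \emph{Benefits of depth in neural networks}, COLT, 2016.

\bibitem{Warren}
H.~E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds},
Trans. Amer. Math. Soc. 133 (1968), 167--178.

\bibitem{Yarotsky}
D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks},
Neural Networks 94 (2017), 103--114.

\end{thebibliography}

\end{document}
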